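# Copula-based estimation of the conditional density with a single covariate: total positivity in place of smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional density is the product of a copula density and a marginal density. We show that the copula factor can be estimated from ranks without smoothness or boundedness assumptions, provided that the margins are continuous and the copula density is totally positive of order two. The difficulty is governed by an index $\kappa\ge1$ of the strength of dependence, computed from the diagonal of the copula. Over the copulas with $\kappa\le k$, where $4\le k\le n$, the minimax risk is of order $(k/n)^{1/3}$ in $L_1$ and $(k/n)^{1/2}$ in squared Hellinger distance, up to powers of $\ln n$. Both losses are measured on the scale of the observations. A thresholding estimator attains the first rate. The maximum empirical likelihood estimator, which has no smoothing parameter, attains the second. Under two further lower bounds, which hold for the positively dependent Gaussian, Clayton, Frank and Gumbel copulas, the latter estimator converges at rate $n^{-1/3}$ in both $L_1$ and Hellinger distance, again up to logarithms. For the conditional density itself, the only additional $L_1$ cost is that of estimating one univariate density, times a logarithmic factor.

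*AMS subject classifications:* 62G05, 62G07, 62G20, 62H05

*Keywords:* Conditional density, Copula, Likelihood ratio order, Minimax rate, Total positivity

## 1. Introduction

Consider independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$ whose marginal distribution functions $F$ and $G$ are continuous and whose copula $C$ has a density $c$. When $Y$ has a density $g$, the conditional density of $Y$ given $X=x$ factorizes as

$$f_x(y)=c\{F(x),G(y)\}\,g(y).\tag{1}$$

Faugeras [4] estimates $c$ by kernel smoothing of the ranks. Janssen, Swanepoel and Veraverbeke [6] use a Bernstein polynomial of order $m$, followed by kernel smoothing in $y$. For copulas with fourth-order derivatives, their expansions point to the pointwise rate $n^{-1/3}$, although their limit theorem excludes the smoothing parameters that would give it. They leave the data-driven choice of these parameters open.

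We show that, for integrated losses, both the smoothness of the copula and the parameter $m$ can be traded for a qualitative property. The density $c$ is *totally positive of order two* (TP2) if

$$c(u,v')\,c(u',v)\le c(u,v)\,c(u',v')\qquad\text{for all }u<u',\ v<v'.\tag{2}$$

This says that the conditional laws of $Y$ have monotone likelihood ratio in $x$ [8]. Four of the six families simulated in [6] satisfy (2). A TP2 copula density may be unbounded, may jump, and may vanish on a region with an irregular boundary.

To measure the strength of dependence, put

$$\omega(u)=u-C(u,u),\qquad \kappa=\Big\{\frac1\pi\int_0^1\omega(u)^{-1/2}\,du\Big\}^2 .$$

Under (2) we have $\omega(u)\le u(1-u)$, so $\kappa\ge1$. The copula that is uniform on $k$ equal diagonal squares has $\kappa=k$. The index is finite whenever $C(u,u)<u$ on $(0,1)$ and both tail dependence coefficients exist and are below one.

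Divide the unit square into $n^2$ equal squares, called *rank cells*. Let $\widehat F_n(x)=(r-1/2)/n$ for $X_{(r-1)}<x\le X_{(r)}$, where $X_{(0)}=-\infty$ and the value for $r=n$ is also used beyond $X_{(n)}$. Define $\widehat G_n$ likewise. The *rank points* are $(\widehat F_n(X_i),\widehat G_n(Y_i))$, $i=1,\dots,n$. We study two estimators of $c$.

*The likelihood estimator* $\widehat c_n$ is any maximizer of

$$\prod_{i=1}^n t\{\widehat F_n(X_i),\widehat G_n(Y_i)\}$$

over TP2 probability densities $t$ that are constant on rank cells. A maximizer exists by compactness. Rescaling rows or columns preserves (2), so by the arithmetic–geometric mean inequality every maximizer has uniform margins. This is the maximum empirical likelihood estimator of Mösching and Dümbgen [10], written on the copula scale.

*The thresholding estimator* $\widetilde c_n$ involves a constant $\lambda$. Let $j_n$ be the largest integer $j\ge0$ with $2^j\le n/(\lambda\ln n)$, or zero if there is none. The partition of level $j$ cuts $[0,1]$ at the points $\lfloor an2^{-j}\rfloor/n$, $0<a<2^j$. Let $c_{j,k,n}$ be the histogram density of the rank points on the product of the partitions of levels $j$ and $k$. For a cell $R$ of this product containing $N_R$ rank points, put

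$$\widehat D_R=(c_{j+1,k+1,n}-c_{j+1,k,n}-c_{j,k+1,n}+c_{j,k,n})\,\mathbf 1_R .$$

Then

$$\widetilde c_n=1+\sum_{0\le j,k<j_n}\ \sum_R\widehat D_R\,\mathbf 1\Big\{n\|\widehat D_R\|_1>\lambda\big(\sqrt{N_R\ln n}+\ln n\big)\Big\}.$$

This is tensor-product Haar thresholding, as in [12], applied to ranks, as in [1].

In view of (1), an estimator $t$ is used through $t^*(x,y)=t\{\widehat F_n(x),\widehat G_n(y)\}$. We therefore consider the losses

$$\Delta_1(t)=\iint|t^*-c(F,G)|\,dF\,dG,\qquad \Delta_H(t)=\iint\big\{\sqrt{t^*}-\sqrt{c(F,G)}\big\}^2dF\,dG .$$

They are the $L_1$ and squared Hellinger errors of $t^*g$ as an estimator of $f_x$, averaged over the covariate.

Section 2 derives the regularity that (2) and uniform margins impose together. Section 3 bounds the risks of both estimators and of the resulting conditional densities. Section 4 gives lower bounds and a comparison with earlier work. Section 5 checks the conditions for the models of [6].

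## 2. Regularity of totally positive copula densities

Throughout, $n\ge3$, $L=\ln n$ and $\tau=L/n$. The letter $K$ denotes an absolute constant that may change from line to line. A *rectangle* is a product of intervals, and a *grid* is a product of two finite partitions into intervals.

In this section $c$ is any TP2 copula density and $P$ is its law. We delete a null set of values of $u$ and $v$ so that all remaining sections of $c$ integrate to one, and we ignore that set from now on. Integrating (2) shows that the step function obtained by averaging $c$ over the cells of a grid is again a TP2 copula density. Write

$$C^{(1)}(u,v)=\int_0^vc(u,t)\,dt,\qquad C^{(2)}(u,v)=\int_0^uc(s,v)\,ds .$$

Let $\nu(du)=\omega(u)^{-1/2}du$, a measure of total mass $\pi\sqrt\kappa$.

**Lemma 1.** *One has $c(u,v)\le1/\max\{\omega(u),\omega(v)\}$. Hence, if $\kappa<\infty$, then for all Borel sets $I,J$,*

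$$\sqrt{P(I\times J)}\le\sqrt{\nu(I)\nu(J)}\le\{\nu(I)+\nu(J)\}/2.\tag{3}$$

**Proof.** Integrating $c(s,t)c(u,v)\le c(s,v)c(u,t)$ over $s<u$, $t>v$ gives $c(u,v)\{u-C(u,v)\}\le1$. Symmetrically, $c(u,v)\{v-C(u,v)\}\le1$. If $v\le u$, then $u-C(u,v)\ge\omega(u)$. If $v\ge u$, then $v-C(u,v)\ge\omega(u)$, because $v-C(u,v)$ is nondecreasing in $v$. So $c(u,v)\omega(u)\le1$, and likewise $c(u,v)\omega(v)\le1$. □

Call a subset of the square a *band* if its complement is the union of a set $\mathcal N^+$ closed under moves up and to the left and a set $\mathcal N^-$ closed under moves down and to the right. Horizontal and vertical sections of a band are intervals. For $0<\varepsilon<1/2$, the *core* of $c$ is

$$\mathcal B_\varepsilon(c)=\{\varepsilon\le C^{(1)}\le1-\varepsilon,\ \ \varepsilon\le C^{(2)}\le1-\varepsilon\}.$$

**Lemma 2.** *Let $\Lambda=\ln(1/\varepsilon)$.*

(i) *The core is a band, its complement has mass at most $4\varepsilon$, and $c\ge\varepsilon^2$ on it. If $c$ is constant on a rectangle of mass at least $2\varepsilon$, the center of that rectangle lies in the core.*

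(ii) *Along each horizontal or vertical section of the core, $\ln c$ has total variation at most $2\Lambda$.*

(iii) *Let $(u_a)$ and $(v_b)$ be finite increasing sequences with all $(u_a,v_b)$ in the core, and put $\ell_{ab}=\ln c(u_a,v_b)$. The mixed second differences of $\ell$ are nonnegative and their sum is at most $4\Lambda$. Moreover,*

$$\sum_a\max_b|\ell_{a+1,b}-\ell_{ab}|\le4\Lambda,\qquad\sum_b\max_a|\ell_{a,b+1}-\ell_{ab}|\le4\Lambda .$$

**Proof.** Fix $v$ and $u<u'$, and put $p=C^{(1)}(u,v)$ and $p'=C^{(1)}(u',v)$. Integrating (2) gives

$$(1-p)p'\le p(1-p'),\qquad c(u,v)\,p'\le p\,c(u',v),\qquad(1-p)\,c(u',v)\le c(u,v)(1-p').\tag{4}$$

These are the familiar consequences of the likelihood ratio order; see [13, Chapter 1].

By the first inequality, $C^{(1)}$ is nonincreasing in $u$. It is clearly nondecreasing in $v$, and the reverse statements hold for $C^{(2)}$. So the core is a band. Under $P$, both $C^{(1)}$ and $C^{(2)}$ are uniformly distributed, which gives the bound $4\varepsilon$.

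Integrating $c(s,v)c(u,t)\le c(s,t)c(u,v)$ over $s<u$, $t<v$ gives $c\ge C^{(1)}C^{(2)}$. At the center of a rectangle on which $c$ is constant, each of $C^{(1)}$, $1-C^{(1)}$, $C^{(2)}$ and $1-C^{(2)}$ is at least half the mass of the rectangle. This proves (i).

On the core, the last two inequalities in (4) give

$$|\ln c(u',v)-\ln c(u,v)|\le\ln\frac p{1-p}-\ln\frac{p'}{1-p'} .$$

The right side telescopes along a section. This and the symmetric argument prove (ii).

The mixed differences in (iii) are nonnegative by (2), and their sum is the difference of the increments along two opposite edges. Since $\ell_{a+1,b}-\ell_{ab}$ is monotone in $b$, its absolute value is largest at the first or the last $b$. So (iii) follows from (ii). □

Put $\Psi(t)=\int_0^1\min\{1,t/\omega(u)\}\,du$. Then

$$\min(1,t)\le\Psi(t)\le\pi\sqrt{\kappa t},\qquad\Psi(st)\le s\Psi(t)\quad(s\ge1).$$

**Lemma 3.** *If $\delta\ge1/n$ and $\phi:(0,1)\to(0,1)$ is measurable with $|\phi(u)-u|\le\delta$, then*

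$$\iint|c\{\phi(u),v\}-c(u,v)|\,du\,dv\le K\Psi(\delta L).$$

*The same bound holds for a displacement of $v$. It also holds for $\|c-\bar c\|_1$, where $\bar c$ is the average of $c$ over a grid whose intervals have length at most $\delta$.*

**Proof.** All sections integrate to one, so the left side equals $2\iint[c(u,v)-c\{\phi(u),v\}]_+$. Let $c'$ equal $c$ on $\mathcal B_{1/n}(c)$ and zero elsewhere. The last integral is at most

$$4/n+\iint[c'(u,v)-c'\{\phi(u),v\}]_+\,du\,dv .$$

By Lemmas 1 and 2(ii), $c'(\cdot,v)$ has total variation at most $KL/\omega(v)$. The integral over $u$ is therefore at most $K\delta L/\omega(v)$. It is also at most one, and the first claim follows.

For the last claim, let $\phi_s(u)$ be the point at relative position $s$ in the grid interval containing $u$, and integrate the first claim over $s$. Do the same in the second coordinate, and use that averaging is an $L_1$ contraction. □

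A grid cell is *cut* by a band if it meets both the band and its complement. A *strip* is a row or a column of cells.

**Lemma 4.** *Let $\kappa<\infty$. Take any band and a grid with at most $M$ intervals on each side.*

(i) *The cells contained in the band can be grouped into at most $4M$ disjoint rectangles $S$ with $\sum_S\sqrt{P(S)}\le K\sqrt\kappa\,\ln(2M)$.*

(ii) *At most $4M$ cells are cut. They can be split into groups $S$, each lying in one strip, with $\sum_S\sqrt{P(S)}\le K\sqrt\kappa$.*

**Proof.** (i) Index the cells by $(a,b)$. For fixed $b$, the indices $a$ of the cells in the band form an interval $T_b$ of integers. Split $T_b$ into maximal dyadic intervals; there are at most two of each length.

For a dyadic interval $T$, the set $\{b:T\subset T_b\}$ is an interval. Removing the corresponding set for the parent of $T$ shows that the $b$ for which $T$ is maximal form at most two intervals. There are fewer than $2M$ possible $T$, so we obtain at most $4M$ rectangles. Each $a$ belongs to at most $2(1+\log_2M)$ of their horizontal sides, and each $b$ to at most as many vertical sides. Now sum (3).

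(ii) Consider the cut cells that meet $\mathcal N^+$. None lies strictly above and to the left of another, since it would then be contained in $\mathcal N^+$. They therefore form a chain in the coordinatewise order, and there are fewer than $2M$ of them.

Group together the cells of the chain that share their index $a$ with another one. Group the remaining cells by their index $b$. Each $a$ is used by at most one group. Each $b$ is used by at most three, because if three cells of a chain share $b$, the middle one shares its $a$ with no other. Now sum (3). The other cut cells meet $\mathcal N^-$ and are treated in the same way. □

The next lemma is the source of the exponent $1/3$. Take a grid with at most $n$ intervals on each side, and split each interval into two parts of positive length. Let $\bar c^{\,00},\bar c^{\,10},\bar c^{\,01},\bar c^{\,11}$ be the averages of $c$ over the grid refined in neither coordinate, the first, the second, and both. For a cell $R$ of the unrefined grid, put

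$$D_R=(\bar c^{\,11}-\bar c^{\,10}-\bar c^{\,01}+\bar c^{\,00})\mathbf 1_R .$$

For any rectangle $R$, write $s_R=\sqrt{\tau P(R)}+\tau$.

**Lemma 5.** *One has $\sum_R\min(\|D_R\|_1,s_R)\le KL^{5/3}(\kappa/n)^{1/3}$.*

**Proof.** Assume $\kappa<\infty$. Let $R=I\times J$, where the parts of $I$ have lengths $x_0,x_1$ with sum $x$, and the parts of $J$ have lengths $y_0,y_1$ with sum $y$. Let $t_{ab}$, $a,b\in\{0,1\}$, be the values of $\bar c^{\,11}$ on $R$. Direct calculation gives

$$\|D_R\|_1=4\,|t_{11}-t_{10}-t_{01}+t_{00}|\,\frac{x_0x_1}{x}\,\frac{y_0y_1}{y}.\tag{5}$$

Since $x_0x_1/x\le\min(x_0,x_1)$, and likewise for $y$, we can write $\|D_R\|_1=\gamma_RP(R)$ with $0\le\gamma_R\le4$. Treating the cases $P(R)\ge\tau$ and $P(R)<\tau$ separately,

$$\min(\|D_R\|_1,s_R)\le4\min\{\gamma_RP(R),\sqrt{\tau P(R)}\}\le4(\tau\gamma_R)^{1/3}P(R)^{2/3}.\tag{6}$$

Let $\varepsilon=n^{-4}$ and $\mathcal B=\mathcal B_\varepsilon(\bar c^{\,11})$. Discard the cells that miss $\mathcal B$ or have mass below $4\varepsilon$. Their total mass, and so their contribution to the sum, is at most $K/n$. Group the remaining cells as in Lemma 4. We claim that each group $S$ satisfies

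$$\sum_{R\subset S}\gamma_R\le KL^2.\tag{7}$$

Suppose first that the group lies in a rectangle contained in $\mathcal B$. For a cell $R$, interpolate the four values $\ln t_{ab}$ by a bilinear function $\ell$ on $[0,1]^2$. Integrating $\partial_1\partial_2e^\ell=e^\ell(\partial_1\partial_2\ell+\partial_1\ell\,\partial_2\ell)$ and using (5) gives

$$\gamma_R\le4(\mu_R+\alpha_R\beta_R).$$

Here $\mu_R$ is the mixed difference of $\ln t_{ab}$, and $\alpha_R,\beta_R$ are its largest absolute first differences in the two directions. By Lemma 2(iii), $\sum\mu_R\le KL$ and $\sum\alpha_R\beta_R\le KL^2$. This proves (7) for such groups.

Suppose next that the group lies in one strip, say with $I$ fixed. Let $m_0,m_1$ be the values of $\bar c^{\,01}$ on $R$. When they are positive, put $e_b=x_1t_{1b}/(xm_b)-x_1/x$. Then $|e_b|\le1$ and

$$(t_{11}-t_{10}-t_{01}+t_{00})\,x_0x_1/x=x(m_1e_1-m_0e_0).$$

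Hence (5) gives

$$\gamma_R\le4\big(|e_1-e_0|+|\ln m_1-\ln m_0|\big).$$

By Lemma 2(i), each retained cell contains a point of $\mathcal B_\varepsilon(\bar c^{\,01})$ on the vertical midline of the strip. That midline therefore stays in this core between the first and the last retained cell. Over the cells strictly between those two, the logarithmic terms sum to at most $KL$ by Lemma 2(ii). The terms $|e_1-e_0|$ sum to at most one, because $e$ is nondecreasing along the strip by (2). The two end cells contribute at most $8$. This proves (7).

By (6), (7), two applications of Hölder's inequality and Lemma 4, the retained cells contribute at most

$$K(\tau L^2)^{1/3}\sum_SP(S)^{2/3}\le K(\tau L^2)^{1/3}\Big\{\sum_SP(S)\Big\}^{1/3}\Big\{\sum_S\sqrt{P(S)}\Big\}^{2/3}\le K(\tau L^2)^{1/3}(L\sqrt\kappa)^{2/3}.\qquad\square$$

## 3. Asymptotic properties of the estimators

Both losses are unchanged when $(X_i,Y_i)$ is replaced by $(U_i,V_i)=(F(X_i),G(Y_i))$. In the proofs we therefore take uniform margins. Let $P_n$ be the empirical measure, with margins $F_n$ and $G_n$, and let

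$$P_n'(du,dv)=c(u,v)\,F_n(du)\,dv .$$

There is an event $\mathcal E$ of probability at least $1-n^{-3}$ on which

$$|P_n(R)-P(R)|+|P_n'(R)-P(R)|\le Ks_R\qquad\text{for all rectangles }R.\tag{8}$$

Indeed, $P_n(R)$ and $P_n'(R)$ are averages of independent $[0,1]$-valued variables with mean $P(R)$. Bernstein's inequality and a union bound give (8) for the at most $n^4$ rectangles whose corners have coordinates that are multiples of $1/n$. Any other rectangle lies between two of these, the inner one possibly empty, whose masses differ by at most $4/n$.

**Theorem 1.** *Assume that the margins are continuous and that*

(a) *$C$ has a TP2 density;*

(b) *$\kappa\le n$.*

*There is an absolute constant $\lambda_0$ such that, for every $\lambda\ge\lambda_0$,*

$$\mathrm E\,\Delta_1(\widetilde c_n)\le K\lambda\,(\ln n)^4\,(\kappa/n)^{1/3}.$$

**Proof.** Since $|\widetilde c_n|\le KnL^2$, the complement of $\mathcal E$ is negligible, and we work on $\mathcal E$.

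Pull the partitions back by $\widehat F_n$ and $\widehat G_n$, and let $\bar c_{j,k}$ be the average of $c$ over the resulting grid of level $(j,k)$. For its cells $R$, define $D_R$ as in Lemma 5, using the splits of the next level. Since $\bar c_{j,0}=\bar c_{0,k}=1$,

$$\bar c_{j_n,j_n}=1+\sum_{j,k<j_n}\sum_RD_R .$$

By (8), the finest intervals have length at most $K\lambda\tau$. Lemma 3 then gives

$$\|c-\bar c_{j_n,j_n}\|_1\le K\lambda L(\kappa/n)^{1/2}.\tag{9}$$

This settles the case $j_n=0$, so let $j_n\ge1$. Every interval $I$ of the partitions then has $F_n(I)\ge\lambda\tau/2$. If $\lambda_0$ is large, (8) implies

$$\frac12\le\frac{|I|}{F_n(I)}\le2,\qquad\Big|\frac{|I|}{F_n(I)}-1\Big|\le K\sqrt{\tau/|I|},\tag{10}$$

and the same holds in the second coordinate.

On a cell $R'=I\times J$, the pulled-back histogram equals $P_n(R')/\{F_n(I)G_n(J)\}$, while the average of $c$ equals $P(R')/(|I||J|)$. By (8), (10) and $P(R')\le\min(|I|,|J|)$, their $L_1$ distance over $R'$ is at most $Ks_{R'}$. Each $\widehat D_R$ involves nine such rectangles, all inside $R$. Hence

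$$\|\widehat D_R^*-D_R\|_1\le K_1s_R,$$

with $K_1\ge1$ absolute.

By (10), $\|\widehat D_R\|_1$ and $\|\widehat D^*_R\|_1$ agree within a factor $4$. By (8), $(\sqrt{N_RL}+L)/n$ and $s_R$ agree within an absolute factor.

If the term for $R$ is kept and $\lambda_0$ is large, then $\|\widehat D_R^*\|_1\ge2K_1s_R$. So $\|D_R\|_1\ge K_1s_R$, while the error is at most $K_1s_R$. If the term is dropped, the error is $\|D_R\|_1$, and this is at most $K\lambda s_R$. In both cases the error is at most $K\lambda\min(\|D_R\|_1,s_R)$.

Lemma 5 holds for every grid, so it applies to these random ones. Summing it over the $j_n^2\le KL^2$ levels and adding (9) completes the proof. □

**Remark 1.** If $\omega(u)\ge a\,u(1-u)$ for some $a>0$, the same rate holds on the unit square: $\mathrm E\|\widetilde c_n-c\|_1=O(n^{-1/3}L^4)$. To see this, map the finest partitions piecewise linearly onto their pull-backs. On $\mathcal E$, these maps have slopes in $[1/2,2]$ and move points by at most $K\sqrt\tau$. A change of variables and Lemma 3 give $\|\widetilde c_n-c\|_1\le4\Delta_1(\widetilde c_n)+K\Psi(L\sqrt\tau)$, and the last term is $O(n^{-1/2}L^{5/2})$.

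We turn to the likelihood estimator. For a step function $\varphi$, let $\|\varphi\|_*$ be the infimum of $\sum|a_i|$ over finite representations $\varphi=\sum a_i\mathbf 1_{R_i}$ with rectangles $R_i$. This is a form of the Hardy–Krause variation. Write $\xi=P_n-P_n'$ and $\xi\varphi=\int\varphi\,d\xi$. If $\varphi$ vanishes outside a rectangle $S$, then (8) gives the Koksma–Hlawka type bound

$$|\xi\varphi|\le K\|\varphi\|_*\,s_S\qquad\text{on }\mathcal E.\tag{11}$$

Suppose that a step function on $S$ takes the values $\ell_{ab}$ of Lemma 2(iii) on the cells of a grid. Writing $\ell_{ab}$ as $\ell_{11}$ plus sums of first and mixed differences gives

$$\|\varphi\|_*\le|\ell_{11}|+12\Lambda.\tag{12}$$

**Theorem 2.** *If the margins are continuous and* (a) *and* (b) *hold, then*

$$\mathrm E\,\Delta_H(\widehat c_n)\le K(\ln n)^{7/2}(\kappa/n)^{1/2}.$$

**Proof.** Write $h^2=\Delta_H(\widehat c_n)$ and $\psi=\Psi(1/n)$. Let $\mathcal B$ be the pull-back of $\mathcal B_{n^{-4}}(\widehat c_n)$ by $(\widehat F_n,\widehat G_n)$. It is a band. By Lemma 2(i), $\widehat c_n^{\,*}<1/n$ outside $\mathcal B$. Let $q$ equal $\widehat c_n^{\,*}$ on $\mathcal B$ and $1/n$ elsewhere. Then

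$$\widehat c_n^{\,*}\le q\le\widehat c_n^{\,*}+1/n,\qquad n^{-8}\le q\le n .$$

By (12), $\|\mathbf 1_S\ln q\|_*\le KL$ for every rectangle $S$ that lies in $\mathcal B$ or misses it.

*Step 1: the likelihood inequality.* Put $c^\circ=\min(c,n)$ and

$$t_{ij}=c(U_i,V_j)\min\{1,n/c(U_i,V_i)\},\qquad Z=n^{-2}\sum_{i,j}t_{ij}.$$

Arranged by ranks, the matrix $t/Z$ is a TP2 density that competes with $\widehat c_n$. Since $t_{ii}=c^\circ(U_i,V_i)$, we get $P_n\ln(q/c^\circ)\ge-\ln Z$. For $i\ne j$ we have $\mathrm Et_{ij}\le1$, and Lemma 1 gives $\mathrm Et_{ii}\le n\psi$. Therefore

$$\mathrm E\,P_n\ln(q/c^\circ)\ge1-\mathrm EZ\ge-\psi.\tag{13}$$

*Step 2: the loss at the observed covariates.* With respect to $F_n(du)\,dv$, both $c$ and $\widehat c_n^{\,*}$ integrate exactly to one. For the latter this follows from the uniform margins of $\widehat c_n$. Put $h_n^2=\iint(\sqrt q-\sqrt c)^2F_n(du)\,dv$. Since $\ln z\le2(\sqrt z-1)$ and $q\le n$,

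$$c\ln(q/c^\circ)\le-(\sqrt q-\sqrt c)^2+q-c+2c\,\mathbf 1(c>n),$$

where the left side is zero when $c=0$. Integration gives

$$h_n^2\le-P_n'\ln(q/c^\circ)+1/n+2P_n'(c>n).$$

Lemma 1 gives $\mathrm EP_n'(c>n)=P(c>n)\le\psi$. Also $\mathrm E\,\xi\varphi=0$ for every nonrandom $P$-integrable $\varphi$, in particular for $\ln c^\circ$. With (13) we obtain

$$\mathrm Eh_n^2\le\mathrm E\,\xi\ln q+4\psi .$$

*Step 3: the loss $h^2$.* Each interval on which $\widehat F_n$ is constant contains exactly one $U_i$. On $\mathcal E$ its length is therefore at most $K\tau$. Let $\phi(u)$ be the observation in the interval containing $u$. The squared Hellinger distance between $q$ and $c\{\phi(u),v\}$ is then at most $KLh_n^2$. By Lemma 3, that between $c\{\phi(u),v\}$ and $c$ is at most $KL^2\psi$. Outside $\mathcal E$ we use $h^2\le n+1$. Hence

$$\mathrm Eh^2\le KL\,|\mathrm E\,\xi\ln q|+KL^2\psi.\tag{14}$$

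*Step 4: the empirical term.* The measure $\xi$ has total mass zero, so $\xi\ln q=\xi\ln(nq)$. The function $\ln(nq)$ vanishes outside $\mathcal B$ and is bounded by $KL$ in absolute value.

Divide each side of the square into $M=\lceil\pi\sqrt{\kappa/\tau}\rceil\le Kn$ intervals of equal $\nu$-measure. By (3), every cell has mass at most $\tau$. On $\mathcal E$, each of the at most $4M$ cells cut by $\mathcal B$ contributes at most $KL\tau$. By (11) and Lemma 4(i), the cells inside $\mathcal B$ contribute at most

$$KL\sum_S\{\sqrt{\tau P(S)}+\tau\}\le KL^2\sqrt{\kappa\tau}+KLM\tau .$$

Outside $\mathcal E$ we have $|\xi\ln q|\le KL$. Thus $|\mathrm E\,\xi\ln q|\le KL^2\sqrt{\kappa\tau}$. Insert this and $\psi\le\pi\sqrt{\kappa/n}$ into (14). □

The same estimator converges faster when $c$ has no zeros and does not decay too quickly at the edges.

**Theorem 3.** *Assume continuous margins, condition* (a), *and*

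(c) *for some $a>0$ and $A\ge0$, and all $u,v\in(0,1)$,*

$$\omega(u)\ge a\,u(1-u),\qquad c(u,v)\ge a\{u(1-u)v(1-v)\}^A .$$

*Then, with $K'$ depending only on $a$ and $A$,*

$$\mathrm E\,\Delta_H(\widehat c_n)\le K'(\ln n)^{26}n^{-2/3},\qquad\mathrm E\,\Delta_1(\widehat c_n)\le K'(\ln n)^{13}n^{-1/3}.$$

**Proof.** In this proof $K$ may depend on $a$ and $A$, and we may assume that $n$ is large. We keep the preceding notation and start from (14), where now $\psi\le KL/n$.

*Step 1: a refinement of (11).* Let $S$ be a rectangle on which $\sup c\le e^2\inf c$. Let $\varphi$ vanish outside $S$, with $\|\varphi\|_*\le V$, and write $\|\varphi\|_P$ for its $L_2(P)$ norm. We claim that, on $\mathcal E$,

$$|\xi\varphi|\le KL^2\{(\tau V\|\varphi\|_P)^{1/2}+\tau V\}.\tag{15}$$

Expand $\varphi$ in the tensor Haar system of $S$, normalized to take the values $0$ and $\pm1$. Stop at the resolution with between $n$ and $2n$ intervals per side. There are at most $KL^2$ levels. Each level consists of some number $d$ of functions $H$, whose supports divide $S$ into $d$ equal rectangles. Let $\theta_H$ be their coefficients and $p=P(S)$.

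The indicator of a rectangle has at most four nonzero coefficients per level, each of modulus at most one. So $\sum|\theta_H|\le4V$. The inequalities of Bessel and Cauchy–Schwarz give $\sum|\theta_H|\le Kd\,\|\varphi\|_P/\sqrt p$. By (8), $|\xi H|\le K(\sqrt{\tau p/d}+\tau)$. For the square-root term we use the geometric mean of the two bounds on $\sum|\theta_H|$, and for the term $\tau$ we use the first bound. Each level then contributes at most $K\{(\tau V\|\varphi\|_P)^{1/2}+\tau V\}$.

For the indicator of a rectangle, the remainder of the expansion is a combination, with bounded coefficients, of boundedly many indicators of rectangles with one side at most $1/n$. These have mass at most $1/n$. So the remainder for $\varphi$ contributes at most $K\tau V$, and (15) follows.

*Step 2: a nonrandom grid.* By (c), the square $Q=[1/n,1-1/n]^2$ lies in $\mathcal B_\varepsilon(c)$ for some $\varepsilon=n^{-K}$. By (c) and Lemma 1, $|\ln c|\le KL$ on $Q$. If an edge of $Q$ belongs to the deleted null set, move it slightly.

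Let $\alpha(u)$ be the sum of the total variations of $\ln c$ along the two horizontal edges of $Q$, up to abscissa $u$. Define $\beta(v)$ likewise from the vertical edges. By Lemma 2(ii), both are at most $KL$. Since the increments of $\ln c$ in one variable are monotone in the other,

$$|\ln c(u,v)-\ln c(u',v')|\le|\alpha(u)-\alpha(u')|+|\beta(v)-\beta(v')|\qquad\text{on }Q.$$

Evaluate $c$ at one point in each cell of the grid formed by the level sets of $\lfloor n\alpha\rfloor$ and $\lfloor n\beta\rfloor$. This gives a step function $c^\#$ on $Q$ with $|\ln c^\#-\ln c|\le2/n$. By (12), $\|\mathbf 1_Q\ln c^\#\|_*\le KL$.

The level sets of $\lfloor\alpha\rfloor$ and $\lfloor\beta\rfloor$ divide each side of $Q$ into at most $KL$ *base intervals*. On a product of base intervals, $\sup c\le e^2\inf c$. Let $\eta=L^{-5}$. Cut each base interval at its midpoint and at the points whose distance from the nearer end is $(1+\eta)^i/n$, $i\ge0$.

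Call the two end pieces of each base interval *exceptional*, and do the same for the two intervals outside the side of $Q$. Every other piece has length at most $\eta$ times its distance from either end of its base interval. The resulting grid has $M\le KL^2/\eta=KL^7$ intervals per side. Let $\Omega$ be the union of its cells with no exceptional side. Then $P(\Omega^c)\le KL/n$.

Put $\varphi=\mathbf 1_\Omega\ln(q/c^\#)$, so that $|\varphi|\le KL$. Because $\Omega$ and $c^\#$ are nonrandom,

$$|\mathrm E\,\xi\ln q|\le\mathrm E|\xi\varphi|+KL^2/n .$$

Also $|\ln z|\le KL|\sqrt z-1|$ whenever $|\ln z|$ is at most a fixed multiple of $L$. Hence $\|\varphi\|_P\le KL(h+n^{-1/2})$.

*Step 3: summation over the cells.* Let $S\subset\Omega$ be a cell cut by $\mathcal B$, and suppose that it meets $\mathcal N^+$. Within the product of base intervals containing $S$, the region above and to the left of $S$ lies in $\mathcal N^+$. Its area is at least $\eta^{-2}$ times that of $S$. The case of $\mathcal N^-$ is symmetric. Since $\widehat c_n^{\,*}<1/n$ outside $\mathcal B$,

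$$P(S)\le e^2\eta^2P(\mathcal B^c)\le2e^2\eta^2(h^2+1/n).$$

On $\mathcal E$, the at most $4M$ cut cells therefore contribute to $|\xi\varphi|$ at most

$$KML(\eta^2h^2+\tau)\le KL^{-2}h^2+KL^9/n .$$

Each other cell $S\subset\Omega$ has $\|\mathbf 1_S\varphi\|_*\le KL$. By (15), these at most $M^2$ cells contribute at most $KL^{18}(n^{-1/2}h^{1/2}+n^{-3/4})$. The complement of $\mathcal E$ is again negligible. Now (14) and Jensen's inequality give

$$\mathrm Eh^2\le KL^{-1}\mathrm Eh^2+KL^{19}\{n^{-1/2}(\mathrm Eh^2)^{1/4}+n^{-3/4}\}.$$

For large $n$ the first term is absorbed into the left side, and $\mathrm Eh^2\le KL^{26}n^{-2/3}$ follows. Finally, the Cauchy–Schwarz inequality gives $\Delta_1(\widehat c_n)\le h(2+h)$. □

**Corollary.** *Let $F$ be continuous, let $Y$ have a density $g$, and let $\widehat g$ be any probability density computed from the data. For $t=\widetilde c_n$ or $t=\widehat c_n$, let $\widehat f_x$ be the density proportional to $t^*(x,\cdot)_+\,\widehat g$, or $\widehat g$ itself if that product has integral zero. Then*

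$$\mathrm E\iint|\widehat f_x(y)-f_x(y)|\,dy\,dF(x)\le2\,\mathrm E\Delta_1(t)+K(\ln n)^2\,\mathrm E\|\widehat g-g\|_1+2n^{-3},$$

*where $\lambda\ge\lambda_0$ in the case of $\widetilde c_n$. Suppose in addition that $\mathrm E\|\widehat g-g\|_1=O(n^{-1/3})$. Then the risk is $O(n^{-1/3})$ up to a power of $\ln n$, for $\widetilde c_n$ under* (a) *with $\kappa<\infty$, and for $\widehat c_n$ under* (a) *and* (c).

**Proof.** Normalization at most doubles the $L_1$ distance to a probability density, and

$$|t^*_+\widehat g-c(F,G)g|\le|t^*-c(F,G)|\,g+|t^*|\,|\widehat g-g| .$$

Each histogram $c^*_{j,k,n}(\cdot,y)$ has $F_n$-integral one. By (10), $\int|\widetilde c_n^{\,*}(x,y)|\,dF(x)\le KL^2$ on $\mathcal E$, for every $y$. For $\widehat c_n$ this integral is at most $KL$, by the bound on interval lengths in Step 3 of Theorem 2. Outside $\mathcal E$ the loss is at most $2$. □

The condition on $\widehat g$ holds, for example, when $g$ has bounded variation and $\mathrm EY^2<\infty$. One may then use a kernel estimator with a bounded, compactly supported kernel and bandwidth $n^{-1/3}$.

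## 4. Optimality of the rates

The following bounds hold even when the margins are known.

**Theorem 4.** *Let $4\le k\le n$, and let $\mathcal C_k$ be the class of TP2 copula densities with $\kappa\le k$. There is an absolute constant $b>0$ such that every nonnegative estimator $t$ based on $n$ independent observations from $c$ satisfies*

$$\sup_{c\in\mathcal C_k}\mathrm E\iint|t-c|\ge b\,(k/n)^{1/3},\qquad\sup_{c\in\mathcal C_k}\mathrm E\iint(\sqrt t-\sqrt c)^2\ge b\,(k/n)^{1/2}.$$

**Proof.** We use Assouad's lemma [14, Chapter 2] in the following form. Consider densities indexed by $d$ bits, such that changing one bit moves the density by at most $1/n$ in squared Hellinger distance. Suppose there are disjoint sets $S_1,\dots,S_d$ such that any two of the densities with different $i$th bits are separated on $S_i$ by at least $\Delta$ in the loss considered. Then the maximal risk is at least an absolute multiple of $d\Delta$.

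Let $m=\lfloor k/4\rfloor$. Place $m$ rescaled TP2 copula densities, each with $\kappa\le4$, on $m$ equal diagonal squares. The result is TP2, because the left side of (2) vanishes unless all four points lie in one square. Scaling shows that its index is at most $4m\le k$. We give each square its own bits, so it remains to construct the families on a single square.

*The $L_1$ bound.* Fix a smooth function $\chi\not\equiv0$ with integral zero and support in $(0,1)$. For signs $\sigma_{ij}$, put

$$c_\sigma(u,v)=1+\tfrac12(2u-1)(2v-1)+\eta N^{-2}\sum_{0\le i,j<N}\sigma_{ij}\,\chi(Nu-i)\chi(Nv-j).\tag{16}$$

The margins are uniform. Without the last term, $c\,\partial_u\partial_vc-\partial_uc\,\partial_vc=2$. The last term and its derivatives up to order two are $O(\eta)$. So, for a small fixed $\eta$, the density $c_\sigma$ is TP2 and at least $1/4$. Hence $\omega(u)\ge u(1-u)/4$ and $\kappa\le4$.

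After rescaling, changing one sign moves the density by at most $K\eta^2/(mN^6)$ in squared Hellinger distance. The $L_1$ separation on the corresponding cell is of order $1/(mN^4)$. Taking $N=\lceil(n/m)^{1/6}\rceil$ and $d=mN^2$ gives a lower bound of order $(m/n)^{1/3}$.

*The Hellinger bound.* Here the bits change the support. Let $N=4N_0$ and $\sigma\in\{0,1\}^{N_0}$. Put $e_r=2N_0+2r-\sigma_r$ for $r\le N_0$, and $e_r=N$ for $N_0<r\le N$. With $d_r=e_r-r+1$, define

$$\rho_{rs}=\prod_{i<r:\ e_i\ge s}(1-1/d_i),\qquad p_{rs}=\frac{\rho_{rs}}{d_r}\,\mathbf 1(s\le e_r).$$

Then $p_{rs}=\rho_{rs}-\rho_{r+1,s}$. By induction, $\sum_{s\le e_r}\rho_{rs}=d_r$, so the rows of $p$ sum to one. The columns do too, since $d_N=1$.

The sequence $(e_r)$ is nondecreasing. Hence $p_{rs}$ is a function of $r$, times a function of $s$, times the TP2 matrix $\mathbf 1(s\le e_r)$. So the step function with values $Np_{rs}$ on the regular $N\times N$ grid is a TP2 copula density.

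For $r\le N_0+1$ we have $N/2\le d_r\le N$, and all rows with $r>N_0$ are equal. The density is therefore at least $(1-2/N)^{N/4}\ge1/2$ on its support. The support contains $\{v\le u\}$, so $\omega(u)\ge u(1-u)/2$ and $\kappa\le2$.

Changing $\sigma_r$ switches the cell $(r,2N_0+2r)$ on or off, and multiplies every other entry by $1+O(1/N)$. After rescaling, the squared Hellinger distance is therefore at most $K/(mN^2)$. The separation on the switched cell is at least $1/(2mN^2)$, whatever the other bits are. Take $N_0=\lceil K\sqrt{n/m}\rceil$ with $K$ large, and $d=mN_0$. This gives a lower bound of order $(m/n)^{1/2}$. □

**Remark 2.** Theorems 1, 2 and 4 determine both minimax risks over $\mathcal C_k$ up to logarithms, and neither estimator uses $k$. With $m=1$, the densities (16) satisfy (c) with $a=1/4$ and $A=0$, and the same argument gives the lower bounds $n^{-1/3}$ and $n^{-2/3}$ for the two losses. So the exponents in Theorem 3 are also optimal. The slower Hellinger rate over $\mathcal C_k$ is the cost of locating a monotone support boundary, a phenomenon known from frontier estimation [7].

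**Remark 3.** Stochastic monotonicity cannot replace (2). In (16), drop the factor $N^{-2}$ and perturb only the cells inside $[1/4,3/4]^2$. Then $\partial_uC^{(1)}$ equals $-v(1-v)$ plus a term that is $O(\eta)$ and vanishes outside those cells. The symmetric statement holds for $\partial_vC^{(2)}$. For small $\eta$, each variable is thus stochastically increasing in the other, and $\kappa\le4$. With $N\ge\sqrt n$, Assouad's lemma bounds the minimax $L_1$ risk below by a positive constant.

We now compare these results with earlier ones. The closest work is that of Hütter, Mao, Rigollet and Robeva [5]. They estimate TP2 densities on the square that are Hölder smooth and bounded away from zero and infinity, and they obtain Hellinger rates of up to $n^{-1/3}$, apart from logarithms. Some assumption beyond (2) is unavoidable for a joint density, because every product of two densities is TP2. The factorization (1) separates off this obstacle, and the remaining factor needs no smoothness. The copulas of the densities in [5] satisfy (c), so Theorem 3 covers them. The idea that nonnegative mixed differences lead to the exponent $1/3$ appears in [5] and, for regression, in [3]. Lemmas 1–5 carry it over to densities with singularities and zeros.

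Mösching and Dümbgen [10] introduced the likelihood estimator and an algorithm to compute it; see also [2] for the structure of TP2 laws. We are not aware of an earlier rate of convergence for this estimator. The conditional density bounds in [4,6,9] rest on smoothness in the covariate, which is not used here. On the other hand, [4,6] give pointwise limit laws, whereas our bounds concern integrated losses only.

The powers of $\ln n$ have not been optimized, and $\lambda_0$ has not been calibrated for practical use. Over the whole class $\mathcal C_k$, Theorem 2 gives the likelihood estimator only the $L_1$ rate $(k/n)^{1/4}$, up to logarithms. We do not know whether it attains $(k/n)^{1/3}$ there.

## 5. Examples

Models 1–4 of [6] use the Frank, Gumbel, Gaussian and Clayton copulas with positive dependence. All four densities are TP2. This is immediate in the Gaussian case; for the three Archimedean families see [11]. Each has $C(u,u)<u$ on $(0,1)$ and tail dependence coefficients below one, which gives the first inequality in (c). The second is checked as follows.

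*Model 1 (Frank).* The density is continuous and positive on the closed square.

*Model 2 (Gumbel).* Put $x=-\ln u$, $y=-\ln v$ and $s=(x^\theta+y^\theta)^{1/\theta}$. Then $c(u,v)\ge(xy/s^2)^{\theta-1}$, where $x\ge1-u$, $y\ge1-v$ and $s\le1/(uv)$.

*Model 3 (Gaussian).* The function $\ln c$ is a quadratic polynomial in $\Phi^{-1}(u)$ and $\Phi^{-1}(v)$, and $\Phi^{-1}(u)^2\le-2\ln\{u(1-u)\}$.

*Model 4 (Clayton).* The inequality $u^{-\theta}+v^{-\theta}-1\le(uv)^{-\theta}$ gives $c(u,v)\ge(uv)^\theta$.

Three of these four densities are unbounded. In all four models, the copula factor of the conditional density is estimated at rate $n^{-1/3}$, up to logarithms, without any smoothing parameter. The other two families in [6] are not covered in general: the Cuadras–Augé copula has a singular component, and the Plackett density is not TP2 for $\theta>2$.
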